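\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Iter}{\textnormal{\textsc{Iter}}}
\newcommand{\Inner}{\textnormal{\textsc{Inner}}}
\newcommand{\Block}{\textnormal{\textsc{Block}}}
\newcommand{\Signs}{\textnormal{\textsc{Signs}}}
\newcommand{\BoxQP}{\textnormal{\textsc{BoxQP}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
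\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\minimize}{minimize}

\begin{document}
\title{\bfseries Implicit augmented Lagrangian and\\ the complexity of stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eliminating the slack variable from the augmented Lagrangian of a composite problem $f+g\circ c$ leads to nonsmooth subproblems, whose approximate solutions are described by $\Upsilon$-stationarity.
We classify the complexity of this notion in terms of $g$.
Fix any lower semicontinuous, prox-bounded $g$ with an efficiently computable Moreau envelope, and let $f$ be quadratic, $c$ affine and the variables bounded.
The subproblem is CLS-complete if the penalty parameter $\mu$ lies below the threshold at which $g+\|\cdot\|^2/(2\mu)$ ceases to be convex, and PLS-complete if it lies above.
The hardness proof requires no structure of $g$ and applies, for instance, to every closed nonconvex constraint set.
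When $f$ is strongly convex and $g$ is a sum of copies of a fixed semialgebraic function, we obtain a trichotomy for all but finitely many $\mu$: the subproblem is polynomially solvable, CLS-complete, or PLS-complete.
As a consequence, for sparsity and rank penalties, eliminating the slack variable turns a polynomial-time task into a PLS-complete one.
\end{abstract}
\noindent{\bf AMS subject classifications.} 90C26, 90C60, 65K05, 68Q17

\section{Introduction}\label{sec:intro}
Generalized optimization deals with problems of the form
\begin{equation}\tag{P}\label{eq:P}
\minimize_{x\in X}\quad \varphi(x):=f(x)+g(c(x)),
\end{equation}
where $f$ and $c$ are smooth, $X\subset\R^n$ is a box, and $g$ need not be convex, continuous or finite.
Sparsity, low rank and logical constraints can all be placed directly in $g$.
The augmented Lagrangian (AL) method of De~Marchi \cite{DM} introduces a slack variable for $c(x)$ and then removes it by exact minimization, using the proximal mapping of $g$ as an oracle.
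Each iteration asks for an approximate stationary point of the \emph{implicit} AL function which, up to a constant, is
\begin{equation}\label{eq:p}
p(x):=f(x)+g^\mu(c(x)+\mu\hat y).
\end{equation}
Here $g^\mu$ is the Moreau envelope, $\mu$ the penalty parameter and $\hat y$ a multiplier estimate.
Since $p$ may be nonsmooth, a dedicated concept, $\Upsilon$-stationarity, is used.

Two features speak for this concept in \cite{DM}.
It is stronger than stationarity for the formulation with explicit slack variables, and it can still be attained by descent methods designed for smooth problems.
This raises a basic question.
For which $g$ is the implicit subproblem as easy as convex programming, for which is it as hard as smooth nonconvex optimization, and for which is it harder?
We show that the answer is governed by the \emph{convexity threshold}
\[
\mu_g:=\sup\Big\{\gamma>0 \;\Big|\; g+\tfrac1{2\gamma}\|\cdot\|^2\text{ is convex}\Big\}\in[0,\infty],\qquad \sup\emptyset:=0 .
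\]
The next assumption is in force throughout.

\begin{assum}\label{ass}
The function $g\colon\R^m\to\R\cup\{\infty\}$ is proper, lower semicontinuous and prox-bounded with threshold $\gamma_g$, and $\mu\in(0,\gamma_g)$ is rational.
The cost $f$ is quadratic and the mapping $c$ is affine, both with rational coefficients.
\end{assum}

\paragraph{Outline}
Section~\ref{sec:fund} defines the computational tasks and gives upper bounds.
Section~\ref{sec:fixed} treats a fixed function $g$, and Section~\ref{sec:convex} treats strongly convex costs with many nonsmooth terms.
Section~\ref{sec:examples} compares implicit and explicit formulations and considers vanishing constraints.

\subsection{Related Work}
AL methods for \eqref{eq:P} are studied in \cite{R23} for convex $g$ and in \cite{DJKM,DM,DMM} for general $g$.
These works establish convergence and local rates, taking approximate solutions of the subproblems as given or obtaining them by descent.
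For complementarity constraints, the recent method of \cite{WTP} smooths the envelope in \eqref{eq:p}.

Stationary points on a box always exist, so their complexity is measured by classes of total search problems.
The class PLS captures discrete local search \cite{JPY}, PPAD captures Brouwer fixed points \cite{Pap}, and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ captures stationarity of smooth functions on polytopes \cite{FGHS1}.
It is believed that CLS is a proper subclass of PLS.
Finding a KKT point of a quadratic over a box is already CLS-complete \cite{FGHS2}, even with two negative eigenvalues \cite{cubic}, while finding a local minimizer over a polytope is NP-hard \cite{AZ}.
Closest to our work is \cite{HZ}, where stationarity of bounded smooth functions on the whole plane, given by general programs, is shown to be PLS-complete.
Many particular combinatorial problems are PLS-complete as well \cite{SY,MMRS}.
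None of these results classifies the nonsmooth terms $g$.

We use several ideas from this literature.
That a periodic function can have all its stationary points at solutions of a PLS problem was discovered in \cite{HZ}.
The simulation of truncated linear gates by quadratics, with forces that perform backpropagation, is from \cite{FGHS2}, and the sawtooth approximation of the square is from \cite{Yar}.
Hierarchies of weights go back to \cite{Kre,SY}, and storing the potential in a heavily weighted counter is reminiscent of \cite{SV}.

\subsection{Approach and Contributions}
The proximal mapping is always monotone.
For $\mu>\mu_g$ it fails to be \emph{maximal} monotone, and a concave quadratic cost can exploit the gap in its graph to leave no stationary point at all.
On a box, stationary points must reappear, but we can force all of them to encode solutions of a given local search problem.
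In this way,
\begin{itemize}
\item we prove that, for every fixed $g$ with a polynomial-time computable envelope, the implicit subproblem is CLS-complete if $\mu<\mu_g$ and PLS-complete if $\mu>\mu_g$ (Theorem~\ref{thm:fixed}).
\end{itemize}
Note that $\mu_g=0$ for the indicator of any closed nonconvex set, for the $\ell_0$ and $\ell_q$ penalties with $0<q<1$, and for the rank.

This construction needs an indefinite $f$.
In many applications $f$ is convex and all nonconvexity comes from repeated copies of one function $h$.
We show that the envelope of a nonconvex semialgebraic $h$ has, for all but finitely many $\mu$, either a region of negative curvature or a kink with exactly two proximal points.
The first case leads back to the previous construction, and the second is handled by a separate combinatorial reduction.
Hence,
\begin{itemize}
\item for strongly convex costs we obtain a trichotomy: the subproblem is polynomially solvable if $h$ is convex, CLS-complete if $h$ is nonconvex and $\mu<\mu_h$, and PLS-complete if $\mu>\mu_h$ (Theorem~\ref{thm:block}).
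\end{itemize}
Finally,
\begin{itemize}
\item we separate the implicit formulation from the explicit one, and show that a single vanishing constraint makes approximate KKT points of \eqref{eq:P} itself PLS-hard to find (Corollaries~\ref{cor:explicit} and~\ref{cor:vc}).
\end{itemize}

\section{Notation and Fundamentals}\label{sec:fund}

\subsection{Preliminaries}
We write $t_+:=\max\{t,0\}$, and $[t]:=\min\{t_+,1\}$ for the \emph{clamp}.
A \emph{box} is a product of nondegenerate compact intervals with rational endpoints, and $\NC_X$ is its normal cone.
A point $x\in X$ is \emph{$\varepsilon$-stationary} for a smooth $\psi$ if $\dist(0,\nabla\psi(x)+\NC_X(x))\le\varepsilon$.
The same term is used for a group of variables while the others are held fixed.

The envelope $g^\mu(v)$ is the minimum of $g(z)+\|z-v\|^2/(2\mu)$ over $z$, and $\prox_{\mu g}(v)$ is the set of minimizers.
The mapping $\prox_{\mu g}$ is nonempty-valued, locally bounded and monotone, and its graph is closed \cite[1.25, 12.19]{RW}.
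The conjugate of $k:=\mu g+\frac12\|\cdot\|^2$ satisfies \cite[10.32]{RW}
\begin{equation}\label{eq:conj}
k^*=\tfrac12\|\cdot\|^2-\mu g^\mu,\qquad \partial k^*(v)=\conv\prox_{\mu g}(v).
\end{equation}
The following facts are essentially known; we include a short proof.

\begin{lemma}\label{lem:prox}
The following hold.
\begin{enumerate}
\item If $\mu<\mu_g$, then $\prox_{\mu g}$ is single-valued and $\nabla g^\mu$ is Lipschitz continuous.
\item If $\mu>\mu_g$, then $\prox_{\mu g}(v)$ is nonconvex for some $v$.
\item If $g^\mu$ is convex, then so is $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), $k$ is strongly convex and the claim follows from \eqref{eq:conj}.

For (ii), we show that $k$ is convex if all proximal sets are convex.
Let $z$ be in the relative interior of $\dom k^{**}$ and take $v\in\partial k^{**}(z)$.
Then $z\in\partial k^*(v)=\prox_{\mu g}(v)$, so $k(z)=\ip vz-k^*(v)=k^{**}(z)$.
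Any other $z\in\dom k^{**}$ can be approached along a segment from the relative interior, and lower semicontinuity gives $k(z)\le k^{**}(z)$.
Since $k\ge k^{**}$, we have $k=k^{**}$.

In (iii), the convex functions $k^*$ and $\mu g^\mu$ have a differentiable sum, so both are differentiable.
The proximal sets are then singletons and $k=k^{**}$.
This identity reads $\mu g(z)=\sup_u\{\mu g^\mu(z+u)-\frac12\|u\|^2\}$, a supremum of convex functions.
\end{proof}

All numbers, including tolerances, are encoded in binary.
We write $2^{\poly}$ for a bound whose logarithm is polynomial in the input size.
A real function is \emph{polynomial-time computable} if it can be evaluated at rational points within $2^{-j}$ in time polynomial in $j$ and the input size.
Reductions and constructions run in polynomial time, and a task is said to be \emph{in} a class if it reduces to a member of that class.
We rely on two complete problems.
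\begin{itemize}
\item \Iter. A Boolean circuit computes a map $S$ from the nodes $\{0,\dots,2^\ell-1\}$ to themselves.
A node $v$ is \emph{live} if $S(v)>v$.
Given that $0$ is live, find a live $v$ such that $S(v)$ is not live.
This problem is PLS-complete \cite{Mor,FGHS1}.
\item \BoxQP. Given a quadratic $q$ and $\varepsilon>0$, find an $\varepsilon$-stationary point of $q$ on $[0,1]^n$.
This problem is CLS-complete \cite{FGHS2}.
\end{itemize}

Semialgebraic objects are understood to be defined with rational coefficients.
We use their standard properties \cite{BCR}: quantifier elimination, smooth decomposition, dimension of fibers, and power growth of univariate functions.
A nonempty semialgebraic set contains a point with algebraic coordinates, and a fixed algebraic number can be approximated in polynomial time.
If $g$ is semialgebraic, then $g^\mu$ is polynomial-time computable, by bisection on a quantifier-free description of its epigraph.

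\subsection{Stationarity Concepts}
The smooth part of the explicit AL function and the oracle are
\[
F(x,z):=f(x)+\tfrac1{2\mu}\|c(x)+\mu\hat y-z\|^2,\qquad
\mathbf O(x):=\prox_{\mu g}(c(x)+\mu\hat y).
\]
Thus $p(x)=\min_z\{F(x,z)+g(z)\}$.
We keep the bounds as unrelaxed constraints, as suggested in \cite{DM} to make the subproblem well posed.

\begin{definition}[$\Upsilon$-stationarity]
A point $x\in X$ is \emph{$\varepsilon$-$\Upsilon$-stationary} if there is a certificate $z\in\mathbf O(x)$ with
$\dist(0,\nabla_xF(x,z)+\NC_X(x))\le\varepsilon$.
\end{definition}

Without bounds this is the notion of \cite{DM}.
We study two tasks.
In both, the input is $(f,c,X,\hat y,\varepsilon)$ with $\varepsilon>0$, and the output is a rational $\varepsilon$-$\Upsilon$-stationary point.
\begin{itemize}
\item In $\Inner(g,\mu)$, the function $g$ and the parameter $\mu$ are fixed.
\item In $\Block(h,\mu)$, a function $h$ on $\R^d$ and $\mu$ are fixed, subject to Assumption~\ref{ass}.
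The cost $f$ is strongly convex and $g(z_1,\dots,z_r)=\sum_ih(z_i)$, where $r$ is part of the input.
\end{itemize}

\begin{proposition}\label{prop:upper}
Let $g^\mu$ be polynomial-time computable.
Then $\Inner(g,\mu)$ and $\Block(g,\mu)$ are in PLS, and they are in CLS if $\mu<\mu_g$.
If $g$ is convex, $\Block(g,\mu)$ is solvable in polynomial time.
In each case, every $z\in\mathbf O(x)$ is a certificate for the point $x$ obtained.
\end{proposition}
\begin{proof}
Let $L\ge\|\nabla^2f\|+\|c'\|^2/\mu$.
For all $x,x'$ and $z\in\mathbf O(x)$,
\[
p(x')\le F(x',z)+g(z)\le p(x)+\ip{\nabla_xF(x,z)}{x'-x}+\tfrac L2\|x'-x\|^2 .
\]
Divide the $j$-th side of $X$ into equal steps $\eta_j$.
Consider local search on this grid, with moves $\pm\eta_je_j$ and with an approximation of $p$ within $\min_j\eta_j^2$ as the cost.
At a local optimum, every admissible move satisfies $\pm\partial_{x_j}F(x,z)\ge-(L/2+2)\eta_j$.
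Steps of size $2^{-\poly}$ therefore give membership in PLS.

If $\mu<\mu_g$, then $\nabla p=\nabla_xF(\cdot,\mathbf O(\cdot))$ is $L$-Lipschitz after enlarging $L$, and it is computable by finite differences.
Let $\Pi_X$ be the projection onto $X$.
Finding an approximate fixed point of the Lipschitz map $x\mapsto\Pi_X(x-\nabla p(x)/L)$ is in PPAD \cite{Pap}.
If $p$ is convex, such a point is obtained in polynomial time by approximate minimization with the ellipsoid method \cite{GLS}, since the map decreases $p$ by at least $L/2$ times the squared step length.
In either case, take a rational approximation $d$ of $\nabla p(x)$ and put $x^+:=\Pi_X(x-d/L)$.
Then $L(x-x^+)-d\in\NC_X(x^+)$, so the residual at $x^+$ is at most $2L\|x-x^+\|+\|d-\nabla p(x)\|$.
\end{proof}

\section{Inner Problem with a Fixed Nonsmooth Term}\label{sec:fixed}
We first build a smooth function that has one known maximizer and whose other stationary points all solve \Iter.
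We then replace it by a quadratic, and use $g$ to remove the known point.

\subsection{Hiding Stationary Points}

\begin{lemma}\label{lem:stairs}
From an instance of \Iter\ one can construct a box $B=[-3,3]^2\times\Omega\subset\R^4$, a rational $\delta_0>0$, and a polynomial-time computable function $\psi(u,w)$, whose gradient is $2^{\poly}$-Lipschitz within distance one of $B$, such that:
\begin{enumerate}
\item $\psi(u,w)=-\frac12\|u\|^2$ whenever $\|u\|\le1$;
\item if a rational $(u,w)\in B$ with $\|u\|>1$ is $\frac1{2000}$-stationary in $u$ and $\delta_0$-stationary in $w$, then a solution of \Iter\ can be computed from $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T:=2^\ell$, $R:=9T^3$, $\Omega:=[-R,R]^2$, and place node $v$ at $a_v:=8T(v,v^2)$.
For distinct nodes $j,k,l$, the distance from $a_j$ to the line through $a_k$ and $a_l$ is
\[
\frac{8T|j-k||j-l|}{\sqrt{1+(k+l)^2}}\ge4 .
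\]
For a point or segment $A$ let $b_A(w):=(1-\dist^2(w,A))_+^2$.
Write $b_v:=b_{a_v}$, and let $G_k$ be the sum of $b_v$ over the live nodes $v\ge k$.
Thus $G_0\ge b_0$ and $G_T=0$.

We define $P(\tau,w)$ for $\tau\in[0,N]$, where $N:=2T+2$.
Phase $i$ is the interval $[i,i+1]$.
In it we put $s:=\sigma(\tau-i)$, where $\sigma(t):=3t^2-2t^3$, so that $0\le\sigma'\le3/2$.
In phase $0$ let $P:=-(1-s)b_0-sG_0$.
For each node $k$, phases $2k+1$ and $2k+2$ lead from $-G_k$ to $-G_{k+1}$.
\begin{itemize}
\item If $k$ is not live, or is a solution, use $-(1-s)G_k-sG_{k+1}$ and then $-G_{k+1}$.
\item If $k$ and $l:=S(k)$ are both live, put $H:=G_{k+1}-b_l$ and use
\[
-H-(1-s)(b_k+b_l)-s\,b_{[a_k,a_l]}\qquad\text{and then}\qquad -H-b_{[(1-s)a_k+sa_l,\;a_l]} .
\]
That is, a trench is dug between the two wells and then retracted to $a_l$.
\end{itemize}
In the last phase let $P(\tau,w):=1-b_0(sw)$.
Then $|P|\le1$ and
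\begin{equation}\label{eq:period}
P(N,\cdot)=P(0,\cdot)+1 .
\end{equation}
In orthonormal coordinates aligned with a segment $[\alpha,\beta]\times\{0\}$, the squared distance to it is $w_2^2+(\alpha-w_1)_+^2+(w_1-\beta)_+^2$.
Since also $\sigma'(0)=\sigma'(1)=0$, the gradient of $P$ is $2^{\poly}$-Lipschitz for $w$ near $\Omega$, and $\partial_\tau P$ vanishes at integer $\tau$.
At a given $w$, only the node nearest to $w_1/(8T)$ can contribute to $G_k$, so $P$ is polynomial-time computable.

We claim that, for $w\in\Omega$ and outside the phases belonging to solutions,
\begin{equation}\label{eq:stairs}
\|\nabla_wP\|\le\delta_1:=\frac1{288R^3N^2}\quad\Longrightarrow\quad\partial_\tau P\le\frac1{2N}.
\end{equation}
In phase $0$, in the phases of nodes that are not live, and while a trench is dug, we have $\partial_\tau P\le0$.
During a retraction, the endpoint moves with speed at most $3R$ and the support of the trench is disjoint from that of $H$.
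Hence $|\partial_\tau P|\le3R\|\nabla_wP\|$.
In the last phase, $\|\nabla b_0(sw)\|\le4s\|w\|$ and $\|\nabla_wP\|=s\|\nabla b_0(sw)\|$, so
\[
|\partial_\tau P|^2\le\tfrac94\|w\|^2\|\nabla b_0(sw)\|^2\le9\|w\|^3\|\nabla_wP\|\le72R^3\|\nabla_wP\| .
\]
This proves \eqref{eq:stairs}.
Moreover, $w_i\,\partial_{w_i}P\ge0$ whenever $|w_i|=R$.
The stationarity residual of $P$ in $w\in\Omega$ is therefore $\|\nabla_wP\|$.

By \eqref{eq:period}, $\Psi(\theta,w):=P(N\theta/(2\pi),w)-\theta/(2\pi)$ extends to a continuously differentiable function with period $2\pi$ in $\theta$, and $|\Psi|\le2$.
With polar coordinates $(r,\theta)$ for $u$, define
\[
\psi(u,w):=-\tfrac12r^2+(r-1)_+^2+\tfrac1{24}\,\sigma([2r-2])\,\Psi(\theta,w),\qquad\delta_0:=\delta_1/24 .
\]
Property (i), the regularity and the computability of $\psi$ follow.
Consider a point as in (ii).
If $1<r\le3/2$, then $\partial_r\psi\le-\frac12+\frac6{24}=-\frac14$, which is impossible.
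If $u$ is on the boundary of $[-3,3]^2$, then $\partial_r\psi=r-2\ge1$.
Normal vectors have a nonnegative radial component, so this is impossible too.
Thus $u$ is interior, $3/2<r<3\sqrt2$, and $\|\nabla_wP\|\le\delta_1$.
If $\tau=N\theta/(2\pi)$ were outside the phases of solutions, \eqref{eq:stairs} would give $\partial_\theta\Psi\le-1/(4\pi)$ and
\[
\|\nabla_u\psi\|\ge\frac1{96\pi r}>\frac1{2000}.
\]
So $\tau$ lies in a phase of a solution, which is found by approximating $\tau$ and testing the adjacent nodes.
\end{proof}

\subsection{Quadratic Emulation}
The next result reproduces the gradient of a smooth function at every point.
It therefore remains valid when further terms act on $x$.

\begin{proposition}\label{prop:emulate}
Fix $d$.
Let $B\subset\R^d$ be a box, and let $\psi$ be polynomial-time computable with an $L$-Lipschitz gradient within distance one of $B$, where $L\ge1$ is given.
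For $\varepsilon>0$ one can construct a box $U$, a quadratic $Q$ on $B\times U$ and a rational $\varepsilon'>0$ such that
\[
\|\nabla_xQ(x,u)-\nabla\psi(x)\|\le\varepsilon
\]
whenever $(x,u)\in B\times U$ is $\varepsilon'$-stationary in $u$.
\end{proposition}
\begin{proof}
A \emph{network} is a list of gates $y_k=\chi_k(t_k)$, $k=1,\dots,K$.
Each $\chi_k$ is the clamp or the square, and $t_k$ is a rational affine function of $x,y_1,\dots,y_{k-1}$.
The output is one more affine function $t_{K+1}$.
For $\delta\in(0,1]$, a \emph{$\delta$-trace} at $x\in B$ assigns a value $y_k$ and a slope $s_k$ to each gate, so that $|y_k-\chi_k(t_k)|\le\delta$ and:
\begin{itemize}
\item for a square, $|s_k-2t_k|\le\delta$;
\item for a clamp, $s_k\in[0,1]$, and $s_k=\chi_k'(t_k)$ if $\dist(t_k,\{0,1\})>\delta$.
\end{itemize}
Formal gradients are defined by $Dx_i:=e_i$, $Dy_k:=s_kDt_k$ and linearity.
The \emph{gradient of the trace} is $Dt_{K+1}$.
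We use the tent map $\Lambda(y):=2y-4[y-\frac12]$.
Its formal slope lies in $[-2,2]$, and its iterates satisfy $\Lambda^j(y)=\dist(2^jy,2\Z)$ on $[0,1]$.

\smallskip\noindent\emph{Step 1: a network whose $\delta$-traces have gradient within $\varepsilon/2$ of $\nabla\psi(x)$.}
Products are formed by $4ab=(a+b)^2-(a-b)^2$, and their number will depend on $d$ only.
Hence all values and formal gradients in a trace are bounded by $2^{\poly}$, independently of $\delta$.
Write $\approx$ for equality up to $2^{\poly}\delta$.
In this sense, trace values equal the exact values and the product rule holds.

Choose a small rational mesh $\eta$.
After a translation, assume $x/\eta\in[0,2^N]^d$ on $B$, with $N\ge1$.
A Boolean circuit of polynomial size computes from $k\in\Z^d$ the rounded coefficients of the first-order Taylor polynomial $A_k$ of $\psi$ at $\eta k$, so that
\begin{equation}\label{eq:taylor}
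A_k(x)-\psi(x)=O(L\eta^2),\quad\nabla A_k-\nabla\psi(x)=O(L\eta)\qquad\text{if }\|x/\eta-k\|_\infty\le1 .
\end{equation}
Call $r\in\{0,1\}^d$ \emph{valid} at $x$ if $\|x/\eta-k\|_\infty\le3/4$ for some $k\in r+2\Z^d$.
In that case $a:=(x_i/\eta-r_i+1)/2$ is at least $1/8$ away from the integers and has integer part $(k_i-r_i)/2$.
The binary digits of this integer are obtained from the gates
\[
b_j:=\Big[16\Big(a-2^j-\sum_{l>j}2^lb_l\Big)\Big],\qquad j=N-1,\dots,0 .
\]
The Boolean circuit is then simulated by NAND gates $[5-3b-3b']$, and $A_k(x)$ is evaluated with $d$ products.
Call the resulting output $A^r$.
For valid $r$, the exact arguments of all these clamps are at least $1$ away from $[0,1]$.
Their slopes thus vanish for small $\delta$, so $A^r\approx A_k(x)$ and $DA^r\approx\nabla A_k$.

Next compute $\beta_i:=[2-3\dist(x_i/\eta,2\Z)]$ using $N$ tent maps, so that $\|D\beta_i\|\le3/\eta$.
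Let
\[
\omega_r:=\prod_{i:\,r_i=0}\beta_i\prod_{i:\,r_i=1}(1-\beta_i),
\]
and let the network output $\sum_r\omega_rA^r$.
The polynomial identity $\sum_r\omega_r=1$ gives $\sum_rD\omega_r\approx0$.
If $r$ is not valid, one factor of $\omega_r$ is zero because its clamp is saturated with margin $1/4$.
Then $\omega_r\approx0$ and $D\omega_r\approx0$.
Consequently, the gradient of a trace is
\[
\approx\sum_{r\text{ valid}}\omega_rDA^r+\sum_{r\text{ valid}}(A^r-\psi(x))D\omega_r\approx\nabla\psi(x)+O(L\eta)
\]
by \eqref{eq:taylor}.
It remains to choose first $\eta$ and then $\delta$ of size $2^{-\poly}$.

\smallskip\noindent\emph{Step 2: removing the squares.}
The argument of a square satisfies $|t|\le R=2^{\poly}$.
With $y_0:=(t+R)/(2R)\in[0,1]$ we have $t^2=R^2-4R^2(y_0-y_0^2)$.
Replace $y_0-y_0^2$ by $\sum_{j=1}^J4^{-j}y_j$, where $y_j$ is computed as $\Lambda(y_{j-1})$.
In a $\delta'$-trace, $y_j$ is within $2^{j+2}\delta'$ of $\Lambda^j(y_0)$.
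We take $\delta'\le2^{-J-5}$, so that $y_j\in[-\frac18,\frac98]$.
The function $e(y):=y-y^2$ satisfies $4e(y)=\Lambda(y)+e(\Lambda(y))$ on $[0,1]$.
By telescoping, the error in the value is $O(4^{-J}+\delta')$.

Let $\sigma_j\in[-2,2]$ be the formal slope of the $j$-th tent map.
We have
\[
|(1-2y_{j-1})-\tfrac12\sigma_j(1-y_j)|\le8\delta' .
\]
Indeed, away from the kink the expression vanishes up to the error in $y_j$, and within $\delta'$ of the kink both of its terms are small.
Multiply by $4^{1-j}\sigma_1\cdots\sigma_{j-1}$ and sum over $j$.
Since $2(1-y_j)=1+(1-2y_j)$, the sum telescopes to
\[
1-2y_0=\sum_{j=1}^J4^{-j}\sigma_1\cdots\sigma_j+O(2^{-J}+\delta').
\]
So the formal slope is accurate too.
For a polynomial $J$ and $\delta'=2^{-\poly}$, induction along the gates shows that each $\delta'$-trace of the new network induces a $\delta$-trace of the old one, with the same gradient.

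\smallskip\noindent\emph{Step 3: the quadratic.}
All gates are now clamps.
Let $R'\ge1$ bound every $|t_k|$ for $x\in B$ and $y\in[0,1]^K$.
The vector $u$ consists of $y_k\in[0,1]$ and $u_k^\pm\in[0,R']$.
For a weight $\omega>0$, set $Q:=t_{K+1}+\omega\sum_kE_k$, where
\[
E_k:=\tfrac12(y_k-t_k)^2+\tfrac12(u_k^+)^2-u_k^+(t_k-1)+\tfrac12(u_k^-)^2+u_k^-t_k .
\]
Put $\pi_{K+1}:=1$, $\pi_k:=\omega(t_k-y_k-u_k^++u_k^-)$ and $\lambda_k:=\sum_{l>k}\pi_l\,\partial t_l/\partial y_k$.
Stationarity in $u$ implies that $u_k^+$, $u_k^-$ and $y_k$ are within $\varepsilon'/\omega$ of $(t_k-1)_+$, $(-t_k)_+$ and $[t_k-\lambda_k/\omega]$, respectively.
As $t-(t-1)_++(-t)_+=[t]$, it follows that
\begin{equation}\label{eq:back}
|\pi_k-s_k\lambda_k|\le3\varepsilon',
\end{equation}
where $s_k\in[0,1]$ is the difference quotient of the clamp between $t_k$ and $t_k-\lambda_k/\omega$ (a one-sided derivative if $\lambda_k=0$).
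For $\varepsilon'\le1$, backward induction gives $|\lambda_k|\le2^{\poly}$, independently of $\omega$.
Thus, for a large $\omega=2^{\poly}$, the pairs $(y_k,s_k)$ form a $\delta'$-trace.
With zero error, \eqref{eq:back} is the reverse chain rule for this trace.
Hence $\nabla_xQ=\sum_l\pi_l\,\partial t_l/\partial x$ is within $2^{\poly}\varepsilon'$ of its gradient, and $\varepsilon'=2^{-\poly}$ suffices.
\end{proof}

\subsection{Complexity Analysis}
Combining the two constructions gives a quadratic on a box that responds to a small force just as $-t^2/2$ does on the whole real line, unless it reveals a solution.

\begin{lemma}\label{lem:spring}
From an instance of \Iter\ and a rational $\zeta>0$ one can construct a quadratic $q(t,u)$ on a box $[-3,3]\times U$ and a rational $\varepsilon_0>0$ with the following property.
If $|\xi|\le10^{-4}$ and a rational $(t,u)$ is $\varepsilon_0$-stationary for $q(t,u)+\xi t$, then either $|t-\xi|\le\zeta$, or a solution of \Iter\ can be computed from $(t,u)$.
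\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:emulate} to the function of Lemma~\ref{lem:stairs}, with $\varepsilon:=\min\{\zeta/2,\delta_0/2,10^{-4}\}$.
Let $q:=Q$, let $t$ be its first variable, and put $\varepsilon_0:=\min\{\varepsilon,\varepsilon'\}$.
The first four coordinates of the given point are then $2\varepsilon$-stationary for $\psi+\xi t$.
If the first two lie in the unit disk, Lemma~\ref{lem:stairs}(i) gives $|t-\xi|\le\zeta$.
Otherwise Lemma~\ref{lem:stairs}(ii) applies, as $2\varepsilon+|\xi|<1/2000$.
\end{proof}

The scale $\rho$ in the next statement is needed only in Section~\ref{sec:convex}.

\begin{proposition}\label{prop:gap}
Suppose $\prox_{\mu g}(v)$ is not convex.
There is a constant $\zeta>0$ such that, from an instance of \Iter, one can construct a box $X$ and rationals $M,\varepsilon_1>0$ with the following property.
Given rational $\rho\in(0,1]$ and $\tilde v$ with $\|\tilde v-v\|\le\rho\zeta$, one can construct $f$ and $c$, with $\|\nabla^2f\|\le\rho M$, such that for $\hat y=0$ every rational $\rho\varepsilon_1$-$\Upsilon$-stationary point yields a solution of \Iter.
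\end{proposition}
\begin{proof}
Take $w\in\conv\prox_{\mu g}(v)$ with $w\notin\prox_{\mu g}(v)$.
Taking convex combinations in the monotonicity inequality gives
\begin{equation}\label{eq:mono}
\ip{z-w}{v'-v}\ge0\qquad\text{whenever }z\in\prox_{\mu g}(v').
\end{equation}
Since the graph is closed, there is $\alpha\in(0,1]$ such that no such pair $(v',z)$ has both $\|v'-v\|\le\alpha$ and $\|z-w\|\le\alpha$.
By local boundedness, there is a rational $\kappa\in(0,1)$ with $\kappa(\|z-w\|+1)\le10^{-4}$ for all such pairs with $\|v'-v\|\le3\sqrt m+1$.
Fix a positive rational $\zeta\le\kappa\alpha/6$ and a rational $\tilde w$ within $\zeta$ of $w$.
These choices do not depend on the instance.

Take $q$ and $\varepsilon_0$ from Lemma~\ref{lem:spring} with accuracy $\zeta/m$.
Let $x=(t_j,u_j)_{j=1}^m$ range over the product of $m$ copies of its box, write $t=(t_1,\dots,t_m)$, and define
\[
c(x):=\tilde v+\rho t,\qquad
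f(x):=\frac\rho{\kappa\mu}\sum_{j=1}^mq(t_j,u_j)-\frac1{2\mu}\|c(x)-\tilde w\|^2,\qquad
\varepsilon_1:=\frac{\varepsilon_0}{\kappa\mu}.
\]
Any $M\ge\|\nabla^2q\|/(\kappa\mu)+1/\mu$ gives the Hessian bound.
Let $x$ be $\rho\varepsilon_1$-$\Upsilon$-stationary with certificate $z$, and put $\xi:=\kappa(\tilde w-z)$.
Then $\|\xi\|\le10^{-4}$ and
\[
\nabla_xF(x,z)=\frac\rho{\kappa\mu}\,\nabla_x\sum_{j=1}^m\big(q(t_j,u_j)+\xi_jt_j\big),
\]
with $\xi$ held constant.
So Lemma~\ref{lem:spring} applies to each $(t_j,u_j)$.

Suppose that none of them yields a solution.
Then $\|t-\xi\|\le\zeta$, and hence
\[
c(x)-v=\rho\big(\kappa(w-z)+e\big)\qquad\text{with }\|e\|\le3\zeta .
\]
Inserting this in \eqref{eq:mono} gives $\kappa\|z-w\|\le3\zeta$.
It follows that $\|z-w\|\le\alpha$ and $\|c(x)-v\|\le6\zeta\le\alpha$, contrary to the choice of $\alpha$.
\end{proof}

We arrive at the first main result.

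\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{ass} hold and let $g^\mu$ be polynomial-time computable.
\begin{enumerate}
\item If $\mu<\mu_g$, then $\Inner(g,\mu)$ is CLS-complete.
\item If $\mu>\mu_g$, then $\Inner(g,\mu)$ is PLS-complete.
\end{enumerate}
Both hardness statements hold without the computability assumption.
\end{theorem}
\begin{proof}
Membership is Proposition~\ref{prop:upper}.
With a constant $c$, the task contains \BoxQP, which gives (i).
For (ii), take $v$ from Lemma~\ref{lem:prox}(ii) and apply Proposition~\ref{prop:gap} with $\rho=1$ and a fixed rational $\tilde v$.
\end{proof}

\begin{remark}
The hardness is not caused by infeasibility of \eqref{eq:P}.
The subproblem depends on $c$ and $\hat y$ only through $c+\mu\hat y$.
For a suitable fixed $\hat y$, replacing $c$ by $c-\mu\hat y$ makes $c(X)$ meet $\dom g$.
\end{remark}

\section{Inner Problem with Convex Cost}\label{sec:convex}
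For functions such as the $\ell_0$ penalty, every smooth piece of the envelope is convex.
With a convex cost, the quadratic of Section~\ref{sec:fixed} is then unavailable.
We use the following problem instead.
\begin{itemize}
\item \Signs. Given an integer symmetric positive definite matrix $W$ and an integer vector $b$, find $s\in\{0,1\}^n$ with $(2s_i-1)(Ws+b)_i\ge0$ for all $i$.
\end{itemize}
The analogous problem with zero diagonal is PLS-complete \cite{SY}.
Adding a large diagonal creates new solutions, so the positive definite case needs its own proof.

\subsection{Guarded Commands}
A \emph{literal} on the bits $y\in\{0,1\}^n$ is a function $y_i$ or $1-y_i$.
A \emph{command} $k$ has a weight $w_k>0$, a \emph{guard}, and a \emph{target}.
The guard is a possibly empty conjunction of clauses with one to three literals each.
The target is a literal $\lambda_k$ whose bit does not occur in the guard.
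The command \emph{mentions} the bits of its guard and target.
Let $\nu$ be one plus the largest number of literal occurrences in a guard.

\begin{definition}\label{def:eq}
For $\eta\in(0,1]$, a vector $y$ is an \emph{$\eta$-equilibrium} if there are \emph{forces} $\Phi_k\in\R^n$, supported on the bits mentioned by $k$, such that:
\begin{enumerate}
\item if the guard of $k$ is false at $y$, then $\|\Phi_k\|_\infty\le\eta$;
\item if it is true, then $\|\Phi_k\|_\infty\le6\nu$ and $|\ip{\Phi_k}{\nabla\lambda_k}-1|\le\eta$;
\item $(2y_i-1)\big(\sum_kw_k\Phi_k\big)_i\ge0$ for all $i$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:commands}
Finding an $\eta$-equilibrium reduces to \Signs\ in time polynomial in the input size and $1/\eta$.
\end{lemma}
\begin{proof}
Give command $k$ a real vector $x_k$ of dimension at most $\nu$.
It consists of a variable $\theta$ and a variable $u_{C\lambda}$ for each literal $\lambda$ in each clause $C$ of the guard.
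Define
\begin{align*}
\Gamma_k(x_k,y)&:=\theta\,(1+\lambda_k(y))-3\sum_C\sum_{\lambda\in C}u_{C\lambda}(1-\lambda(y)),\\
V_k(x_k)&:=\sum_j\dist^2(x_{kj},[0,1])+\sum_C\Big(\theta-\sum_{\lambda\in C}u_{C\lambda}\Big)^2 .
\end{align*}
Let $\rho:=\lceil1800\nu^3/\eta\rceil$ and $N:=\rho^2$.
Obtain $\tilde V_k$ from $V_k$ by replacing $[0,1]$ with the grid $I:=\{0,1/N,\dots,1\}$, and consider
\[
\Theta(x):=\frac\rho2\sum_kw_k\tilde V_k(x_k)-\max_{y\in\{0,1\}^n}\sum_kw_k\Gamma_k(x_k,y).
\]
We have $\frac12\dist^2(t,I)=\frac12t^2-\frac1N\sum_{j=1}^N(t-\frac{2j-1}{2N})_+$, and $\Gamma_k$ is affine in each argument.
Thus $\Theta$ has the form $\frac12x^\top Hx+a^\top x-\sum_j(Ax+\beta)_{j,+}$ with $H$ positive definite.
We seek $x$ and a binary $s$ with
\begin{equation}\label{eq:pair}
Hx+a=A^\top s,\qquad(2s_j-1)(Ax+\beta)_j\ge0\quad\text{for all }j .
\end{equation}
Eliminating $x$ gives the conditions of \Signs\ with $W=AH^{-1}A^\top$ positive semidefinite.
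Scale $(W,b)$ to integers and pass to $(2W+\mathrm{Id},2b)$.
By integrality, a solution of this positive definite instance solves the original one.

Consider a solution of \eqref{eq:pair}.
Let $y$ collect the entries of $s$ that belong to the maximum in $\Theta$, and put
\[
\Phi_k:=\nabla_y\Gamma_k=\theta\nabla\lambda_k+3\sum_C\sum_{\lambda\in C}u_{C\lambda}\nabla\lambda .
\]
Then Definition~\ref{def:eq}(iii) holds and $\|\Phi_k\|_\infty\le3\nu\|x_k\|_\infty$.
The other entries of $s$ select, for each $x_{kj}$, a grid point within $1/(2N)$ of $[x_{kj}]$.
Hence the convex function $\frac\rho2V_k-\Gamma_k(\cdot,y)$ has a gradient of maximum norm at most $1/(2\rho)$ at $x_k$.

Let $r:=V_k(x_k)^{1/2}$.
The polytope $\{V_k=0\}$ contains a point $\bar x=(\bar\theta,\bar u)$ with $\|\bar x-x_k\|_\infty\le6r$: clamp all entries, and then correct each clause sum by at most $5r$.
Let $\Gamma^*$ be the maximum of $\Gamma_k(\cdot,y)$ on this polytope.
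A maximizer is within $\nu(1+r)$ of $x_k$ in the $1$-norm, and the coefficients of $\Gamma_k(\cdot,y)$ are at most $3$ in absolute value.
Convexity therefore gives
\[
\frac\rho2r^2+\Gamma^*-\Gamma_k(\bar x,y)\le18\nu r+\frac{\nu(1+r)}{2\rho}\le\frac\rho4r^2+\frac{362\nu^2}\rho .
\]
So $r\le39\nu/\rho$ and $\Gamma^*-\Gamma_k(\bar x,y)\le362\nu^2/\rho$.

If the guard is false, then $\Gamma^*=0$ and $\Gamma_k(\bar x,y)\le-\bar\theta=-\|\bar x\|_\infty$.
Hence $\|x_k\|_\infty\le600\nu^2/\rho$, which gives (i).
If the guard is true, then $\Gamma^*=1+\lambda_k(y)$ and $\Gamma^*-\Gamma_k(\bar x,y)\ge1-\bar\theta$.
Hence $|\theta-1|\le600\nu^2/\rho\le\eta$ and $\|x_k\|_\infty\le2$, which gives (ii).
\end{proof}

Since $1/\eta$ must be polynomial, a command with a false guard is negligible only relative to commands of comparable weight.
The next construction therefore passes information through a chain of registers, one scale at a time.

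\begin{proposition}\label{prop:signs}
\Signs\ is PLS-hard.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:commands}, it suffices to reduce \Iter\ to finding an $\eta$-equilibrium with $1/\eta$ polynomial.

\smallskip\noindent\emph{Registers.}
There are counter bits $b_0,\dots,b_{\ell-1}$ and registers $X_0,\dots,X_{\ell-1},Y_0,\dots,Y_\ell$, with thresholds
\[
\tau(X_j):=2^j+\sum_{i>j}2^ib_i,\qquad\tau(Y_j):=2^j+\sum_{i\ge j}2^ib_i .
\]
A register $R$ has $\ell$ bits encoding a node $v(R)$, followed by one bit for each gate of a test circuit with fan-in at most two.
This circuit reads $v(R)$ and the counter bits occurring in $\tau(R)$, and decides whether $v(R)$ is live and at least $\tau(R)$.
We call $R$ \emph{loaded} if all these gate bits are correct and the output is $1$.
This condition is an admissible guard.
Register $Y_0$ has additional leading bits for an input node and for the gates of $S$.

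\smallskip\noindent\emph{Transfers.}
A \emph{transfer} into $R$ has an enabling condition on bits outside $R$.
It prescribes each bit of $R$, in order, as a function of at most two bits that are earlier in $R$ or outside $R$.
It first computes $v(R)$ and then runs the test circuit.
For each bit and each assignment to its arguments, there is one command.
Its guard says that the transfer is enabled, that all earlier bits of $R$ obey their prescriptions, and that the arguments have this assignment.
Its target is the prescribed value.
We use the following transfers.
\begin{itemize}
\item For $j<\ell$, copy $v(Y_j)$ into $X_j$, and likewise into $Y_{j+1}$.
Both transfers are enabled when $Y_j$ is loaded, and their commands have weight $K^{2j}$.
\item For $j<\ell$, compute $S(v(X_j))$ in $Y_0$.
This is enabled when $X_j$ is loaded and $j$ is the lowest index with $b_j=1$.
One more transfer computes $S(0)$ in $Y_0$ and is enabled when all counter bits vanish.
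These commands have weight $1$.
\end{itemize}
Finally, each counter bit has two commands.
The first has guard ``$X_j$ is loaded'', target $b_j$ and weight $2K^{2j+1}$.
The second has an empty guard, target $1-b_j$ and weight $K^{2j+1}$.
With $M$ the total number of commands, set $K:=12M\nu$ and $\eta:=1/(2MK^2)$.
Consider an $\eta$-equilibrium.

\smallskip\noindent\emph{Claim 1: $b_j=1$ if and only if $X_j$ is loaded.}
The two commands for $b_j$ exert a weighted force of at least $(1-3\eta)K^{2j+1}$ towards the asserted value.
Every other command mentioning $b_j$ has weight at most $K^{2j}$.
Together these contribute at most $6\nu MK^{2j}=K^{2j+1}/2$, so the claim follows from Definition~\ref{def:eq}(iii).

\smallskip\noindent\emph{Claim 2: if an enabled transfer into $R$ computes a live node that is at least $\tau(R)$, then $R$ is loaded.}
Suppose $R$ is not loaded.
Then some bit of $R$ violates its prescription; take the first one.
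Exactly one command with a true guard mentions this bit, namely the one pushing it to its prescribed value.
Indeed, commands for earlier bits do not mention it, and those for later bits have false guards.
Other transfers into $R$ are disabled, and all remaining commands that mention $R$ require it to be loaded.
If the transfer has weight $w$, every command mentioning $R$ has weight at most $K^2w$.
The total force towards the prescribed value is thus at least $w(1-MK^2\eta)>0$, contradicting Definition~\ref{def:eq}(iii).

\smallskip
Suppose $Y_j$ is loaded for some $j<\ell$.
Since $\tau(Y_j)\ge\tau(X_j)$, the claims show that $X_j$ is loaded and $b_j=1$.
Then $\tau(Y_{j+1})=\tau(Y_j)$, so $Y_{j+1}$ is loaded as well.
But $Y_\ell$ cannot be loaded, as $\tau(Y_\ell)=2^\ell$.
Hence $Y_0$ is not loaded.

By Claim 1, exactly one transfer into $Y_0$ is enabled.
Its source $v$, which is $v(X_j)$ or $0$, is live and satisfies $v\ge\sum_i2^ib_i$.
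Thus $S(v)\ge\tau(Y_0)$.
By Claim 2, $S(v)$ is not live, so $v$ solves \Iter.
\end{proof}

\subsection{Kinks and Curvature}

\begin{lemma}\label{lem:alt}
Let $h$ be a proper, lower semicontinuous, prox-bounded, semialgebraic and nonconvex function on $\R^d$.
For all but finitely many $\mu\in(0,\gamma_h)$, at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item on some nonempty open set, $h^\mu$ is of class $C^3$ and its Hessian has a negative eigenvalue;
\item for some $v$, the set $\prox_{\mu h}(v)$ has exactly two points.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $U(a,s):=\sup_z\{\ip az-\frac s2\|z\|^2-h(z)\}$ is finite, convex and semialgebraic on $\R^d\times(1/\gamma_h,\infty)$.
We have $h^\mu(v)=\|v\|^2/(2\mu)-U(v/\mu,1/\mu)$, and
\begin{equation}\label{eq:lift}
z\in\prox_{\mu h}(v)\quad\Longrightarrow\quad(z,-\tfrac12\|z\|^2)\in\partial U(v/\mu,1/\mu).
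\end{equation}
Partition the domain of $U$ into finitely many semialgebraic $C^3$ manifolds on each of which $U$ is $C^3$.
At a point of such a manifold, all subgradients have the same tangential component.
If the manifold has dimension at least $d$, they therefore lie on a line.
A line meets the paraboloid in \eqref{eq:lift} at most twice, so there are at most two proximal points.

For all but finitely many $s$, slicing at $s$ lowers the dimension of each manifold.
For the corresponding $\mu=1/s$, there are thus semialgebraic sets $E_1,E_2\subset\R^d$ with $\dim E_i\le d-i$ (empty if $d<i$) such that $h^\mu$ is $C^3$ near every point outside $E_1$, and $\prox_{\mu h}$ has at most two points outside $E_2$.

Suppose that (a) and (b) both fail.
Then $\nabla^2h^\mu$ is positive semidefinite outside $E_1$, and $\prox_{\mu h}$ is single-valued outside $E_2$.
Among the lines with any given direction, a dense set avoids $E_2$ and meets $E_1$ in finitely many points, again by counting dimensions.
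Along such a line, $h^\mu$ is continuously differentiable by \eqref{eq:conj}, and its second derivative is nonnegative except at finitely many points.
So $h^\mu$ is convex along these lines, and by continuity it is convex.
This contradicts Lemma~\ref{lem:prox}(iii).
\end{proof}

\subsection{Complexity Analysis}
We can now prove the second main result.

\begin{theorem}\label{thm:block}
Let $h$ be proper, lower semicontinuous, prox-bounded and semialgebraic.
For all but finitely many rational $\mu\in(0,\gamma_h)$, the task $\Block(h,\mu)$ is
\begin{enumerate}
\item solvable in polynomial time if $h$ is convex;
\item CLS-complete if $h$ is nonconvex and $\mu<\mu_h$;
\item PLS-complete if $\mu>\mu_h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:upper} gives (i) and the memberships.
For hardness, let $h$ be nonconvex, exclude the exceptional values of Lemma~\ref{lem:alt}, and take $\hat y=0$.

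\smallskip\noindent\emph{Case (a).}
Choose a rational $v_0$ in the open set and a rational $e$ with $\alpha_2:=-\ip e{\nabla^2h^\mu(v_0)e}>0$.
Put $\alpha_1:=\ip e{\nabla h^\mu(v_0)}$.
Both numbers are algebraic.
Let a box $X\subset[-R,R]^n$, with $R\ge1$, and rationals $M,\varepsilon_1>0$ be given.
For a small rational $\delta>0$, take rationals $\tilde\alpha_i$ within $\delta^2$ of $\alpha_i$ and set $\rho:=\delta^2\tilde\alpha_2/(2M)$.

Consider any instance on $X$ with $\|\nabla^2f\|\le\rho M$.
Append $n$ blocks $c_i(x):=v_0+\delta x_ie$ and replace $f$ by the strongly convex function
\[
f(x)+\rho M\|x\|^2-\delta\tilde\alpha_1\sum_ix_i .
\]
The $i$-th new block has a single-valued oracle and adds $\delta\alpha_1-\delta^2\alpha_2x_i+O(\delta^3R^2)$ to $\partial_{x_i}F$.
The two modifications therefore cancel up to $O(\delta^3R^2)$ in each coordinate.
For $\delta=2^{-\poly}$, we have $\rho\le1$ and the total error is at most $\rho\varepsilon_1/2$.
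A solution of the new instance with tolerance $\rho\varepsilon_1/2$ then solves the old one with tolerance $\rho\varepsilon_1$.

Applying this to $f=\rho q$, where $q$ is an instance of \BoxQP, proves CLS-hardness.
This settles (ii), since (b) is impossible for $\mu<\mu_h$.
If $\mu>\mu_h$, the points $v$ with a nonconvex proximal set form a nonempty semialgebraic set, so one of them is algebraic.
We can thus compute the approximation $\tilde v$ required by Proposition~\ref{prop:gap} for our $\rho$.
Applying the modification to the resulting instance proves PLS-hardness.

\smallskip\noindent\emph{Case (b).}
We may take $v$ algebraic, so that $\prox_{\mu h}(v)=\{z^0,z^1\}$ consists of algebraic points.
Choose a signed coordinate vector $e$ with $\Delta:=\ip e{z^1-z^0}>0$, and put $\alpha:=\ip e{v-z^0}$.
The function
\[
t\mapsto\sup\big\{\dist(z,\{z^0,z^1\})\;\big|\;z\in\prox_{\mu h}(v'),\ \|v'-v\|\le t\big\}
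\]
is semialgebraic and tends to zero with $t$.
It is therefore $O(t^a)$ for some $a>0$.

Given an instance $(W,b)$ of \Signs, choose $X=[-R,R]^n$ containing all vectors $Ws+b$ with binary $s$.
For a small rational $\delta>0$, take rational $\tilde v,\tilde\Delta,\tilde\alpha$ within $\delta^2$ of $v,\Delta,\alpha$, and set $\varepsilon:=\delta^2$ and
\[
c_i(x):=\tilde v+\delta x_ie,\qquad
f(x):=\frac\delta\mu\Big(\frac{\tilde\Delta}2(x-b)^\top W^{-1}(x-b)-\tilde\alpha\sum_ix_i\Big).
\]
Let $x$ be $\varepsilon$-$\Upsilon$-stationary with certificate $(z_i)$.
Each $z_i$ is within $O((\delta R)^a)$ of $z^{s_i}$ for some $s_i\in\{0,1\}$.
Hence
\[
\frac\mu{\delta\Delta}\nabla_xF(x,z)=W^{-1}(x-\bar x)+r,\qquad\bar x:=Ws+b,\qquad\|r\|\le2^{\poly}\delta^{\min\{a,1\}},
\]
with a factor $2^{\poly}$ independent of $\delta$.
Since $\bar x\in X$, testing the stationarity condition with $x-\bar x$ gives $\|x-\bar x\|\le\|W\|(\|r\|+\mu\delta/\Delta)$.
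This is at most $1/4$ for $\delta=2^{-\poly}$.

By monotonicity, $\ip{z_i-z^{1-s_i}}{\tilde v-v+\delta x_ie}\ge0$.
For small $\delta$, also $(2s_i-1)\ip{z_i-z^{1-s_i}}e\ge\Delta/2$.
Together these give $(2s_i-1)x_i\ge-O(\delta)\ge-1/4$.
As $\bar x$ is integral, $(2s_i-1)\bar x_i\ge0$.
Thus $s$ solves \Signs, and it is recovered by rounding $x$ to $\bar x$ and computing $W^{-1}(\bar x-b)$.
Proposition~\ref{prop:signs} completes the proof of (iii).
\end{proof}

\section{Examples and Comparison}\label{sec:examples}

\subsection{Implicit and Explicit Formulations}
The explicit subproblem asks for an M-stationary point of $F(x,z)+g(z)$.
With $\partial$ the limiting subdifferential, this means $0\in\nabla_xF(x,z)+\NC_X(x)$ and $0\in\nabla_zF(x,z)+\partial g(z)$.
Every $\Upsilon$-stationary pair has this property \cite{DM}.
The next result measures the gap between the two concepts.

\begin{corollary}\label{cor:explicit}
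Let $h$ be the $\ell_0$ penalty, the function $|\cdot|^q$ with rational $q\in(0,1)$, or the rank of matrices of a fixed size.
For the instances of $\Block(h,\mu)$, the explicit subproblem is solvable in polynomial time.
The implicit one is PLS-complete for all but finitely many $\mu$.
\end{corollary}
\begin{proof}
In each case $\partial h(0)$ is the whole space.
Thus $(x,0)$ is M-stationary when $x$ minimizes the convex quadratic $F(\cdot,0)$ over $X$, and such an $x$ is computable in polynomial time \cite{KTK}.
Since $\mu_h=0$, Theorem~\ref{thm:block}(iii) gives the second assertion.
\end{proof}

\subsection{Problem with a Vanishing Constraint}
Let $g$ be the indicator of $D:=\{(a,b)\mid a\ge0,\ ab\ge0\}$, the set used in the experiments of \cite{DM}, and let $\NC_D$ be its limiting normal cone.
Following \cite{DM}, a point $x\in X$ is \emph{$\varepsilon$-KKT-stationary} for \eqref{eq:P} if there are $z\in D$ and $y$ with
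\[
\dist(0,\nabla f(x)+c'(x)^\top y+\NC_X(x))\le\varepsilon,\quad\dist(y,\NC_D(z))\le\varepsilon,\quad\|c(x)-z\|\le\varepsilon .
\]
Here the difficulty cannot be avoided by choosing a different outer method.

\begin{corollary}\label{cor:vc}
Finding an $\varepsilon$-KKT-stationary point of a feasible quadratic program with bounds and one affine vanishing constraint is PLS-hard.
\end{corollary}
\begin{proof}
Let $\kappa:=1/20000$, take $q$ from Lemma~\ref{lem:spring} with $\zeta=\kappa/4$, and put $\varepsilon:=\min\{\varepsilon_0,\kappa/10\}$.
With a new variable $a\in[-4,4]$, define
\[
f(t,u,a):=q(t,u)+\kappa t-2\kappa a,\qquad c(t,u,a):=(a,t-a).
\]
The choice $a=0$ is feasible.
At an $\varepsilon$-KKT-stationary point, $-\varepsilon\le a\le3+3\varepsilon$, so the bounds on $a$ are inactive.
Take $\bar y\in\NC_D(z)$ within $\varepsilon$ of $y$.
Then $|\bar y_1-\bar y_2-2\kappa|\le3\varepsilon$, and $(t,u)$ is $\varepsilon$-stationary for $q+\xi t$ with $\xi:=\kappa+y_2$.

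If $\bar y_2=0$, then $\bar y_1>0$, which for a normal to $D$ requires $z_1=0$ and $z_2\le0$.
Hence $t\le2\varepsilon$ and $|\xi-\kappa|\le\varepsilon$.
If $\bar y_2\ne0$, then $\bar y_1=0$, $z_2=0$ and $z_1\ge0$.
Hence $t\ge-2\varepsilon$ and $|\xi+\kappa|\le4\varepsilon$.
In both cases $|\xi|\le10^{-4}$ and $|t-\xi|>\zeta$, so Lemma~\ref{lem:spring} yields a solution of \Iter.
\end{proof}

\begin{remark}
PPAD is closed under Turing reductions \cite{BJ}.
Unless $\mathrm{PLS}=\mathrm{CLS}$, none of the PLS-hard tasks above can therefore be solved in polynomial time with calls to a routine returning an arbitrary approximate stationary point of a smooth function on a box.
This limits smooth reformulations, including adaptive sequences of them.
It does not cover routines that also guarantee descent from a starting point.
\end{remark}

\section{Concluding Remarks}
The complexity of the implicit AL subproblem is determined by how far the nonsmooth term is from being convex.
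Below the convexity threshold, $\Upsilon$-stationarity is no harder than smooth stationarity.
Above it, the task is as hard as general local search, whatever the source of nonconvexity.
This gives a precise sense in which the proximal oracle enforces more than the explicit formulation does.

These are worst-case results with tolerances encoded in binary, so they are compatible with bounds polynomial in $1/\varepsilon$.
They do not explain the larger basins of attraction observed in \cite{DM}.
The boundary value $\mu=\mu_g$ and the finitely many exceptional parameters of Theorem~\ref{thm:block} remain unclassified.
It would also be of interest to classify, for all $g$, the complexity of KKT-stationarity for \eqref{eq:P} itself.

\end{document}
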